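# Minimax Limits of Edge-preserving Denoising of Image Sequences under Pairwise Mixing Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Image sequences often contain narrow structures and noise that is dependent in space and time. Yi and Qiu (2021) studied the consistency of an edge-preserving smoother under a mixing condition that involves only two sites at a time. We determine the best worst-case accuracy that this condition permits. We consider $N=n^3$ observations of a bounded, piecewise Lipschitz sequence whose edges obey a surface-type covering bound at every scale. The errors have bounded sixth moments and are geometrically pairwise mixing. Their variance is Hölder with exponent $\beta\in[0,1]$ and constant $\eta\in[0,1]$. The minimax mean squared error then has the exact order
$$\max\{N^{-1/3},\ \eta^{1/(2+\beta)}N^{-(1+\beta)/(4+2\beta)}\}.$$
Constant variance thus gives the independent-noise rate $N^{-1/3}$. If the variance may fluctuate by any fixed amount, no estimator improves on the linear smoothing rate $N^{-1/4}$, even for three parallel straight edges moving at constant speed. The rate returns to $N^{-1/3}$ if at most one region of the scene is thin, or if any four errors are independent. If the covering bound is imposed only at the pixel scale, the rate is $N^{-1/4}$ even for identically distributed errors.

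**Keywords:** Edge-preserving image denoising; Heteroscedasticity; Image sequence; Jump regression analysis; Minimax lower bound; Pairwise mixing

## 1. Introduction

Satellites and microscopes record the same scene many times, and much of the interest in such a sequence lies in narrow structures, such as a vessel or a road beside its shadow. Ordinary smoothing erases these structures along with the noise. Building on jump regression analysis (Qiu 2005, Gijbels et al. 2006), Yi and Qiu (2021) proposed a smoother for image sequences that recognizes edges by comparing local residual mean squares. Their main theorem concerns pointwise consistency and gives no rate. Its noise assumptions are weak: a constant variance, a sixth moment, and a geometrically decaying mixing coefficient between *two single sites*. This paper asks how accurate any method can be under such assumptions.

For independent Gaussian noise the answer is well understood. With $N$ observations on a three-dimensional grid and Lipschitz edges, the minimax mean squared error (MSE) has order $N^{-1/3}$, while linear kernel smoothing gives $N^{-1/4}$ (Korostelev and Tsybakov 1993, Arias-Castro et al. 2012). Total variation denoising attains $N^{-1/3}$ up to logarithms, however thin or scattered the regions are (Hütter and Rigollet 2016, Sadhanala et al. 2016). Nonlinear methods have also been analyzed for correlated Gaussian noise (Johnstone and Silverman 1997) and under mixing conditions on whole groups of observations (e.g., Asin and Johannes 2016). Pairwise mixing, also called 2-mixing, is an established assumption for kernel estimation of smooth functions (Bosq 1998, Johannes and Subba Rao 2007). We know of no published minimax rates under it for images with thin regions.

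We obtain such rates, with no logarithmic gaps. Under the noise assumptions of Yi and Qiu, a multiscale version of their residual comparison attains $N^{-1/3}$, provided that the edges obey a surface-type covering bound at every scale. This conclusion is fragile in two ways.

First, it depends on the variance function. If the variance may fluctuate by a fixed amount, however small, then three parallel moving edges already force the rate $N^{-1/4}$. We find the exact rate for every Hölder exponent in $[0,1]$. So the roughness of the variance limits the estimation of the mean, a counterpart to the effect of the mean on variance estimation (Wang et al. 2008). The effect needs two thin regions, and it disappears when any four errors are independent.

Second, it depends on the geometry. If only the number of grid cells on edges is controlled, the rate is $N^{-1/4}$ within the noise model of Yi and Qiu itself.

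The lower bounds use three classical ideas. They are the correction of a distribution to exact limited independence by mixing (Alon et al. 2003), the Gaussian sign construction of Krivine (1979), and the turning bands identity of Matheron (1973). The estimator works on a dyadic tree, as in Donoho (1997), but uses successive projections in place of penalized pruning.

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 concludes. All proofs are in Appendix A.

## 2. Materials and Methods

Subsection 2.1 defines the model and the estimator used for the upper bounds. Subsection 2.2 fixes its two parameters.

### 2.1. The model and its estimation

Let $n$ be a power of two, $N=n^3$, and $G=\{1/n,\dots,1\}^3$. At each site $p=(x,y,t)\in G$ we observe
$$Z_p=f(p)+\varepsilon_p. \tag{1}$$
For $Q\subset G$, let $\bar g_Q$ and $\|g\|_Q^2$ be the averages of $g$ and $g^2$ over $Q$. If the errors have joint law $P$, put $\mathrm{MSE}(\hat f;f,P)=E\|\hat f-f\|_G^2$. The minimax risk over an image class $\mathcal G$ and a noise class $\mathcal P$ is
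$$R(\mathcal G,\mathcal P)=\inf_{\hat f}\ \sup_{f\in\mathcal G,\,P\in\mathcal P}\mathrm{MSE}(\hat f;f,P).$$
Fix $L\ge12$, $M\ge15$, $c_1>0$ and $0<\rho<1$. The positive constants $c,C,n_0$, and those implied by $\asymp$, depend only on these four numbers.

**Noise.** For $\eta,\beta\in[0,1]$, the class $\mathcal N(\eta,\beta)$ consists of the laws satisfying the following conditions.

- **(N1)** $E\varepsilon_p=0$ and $E\varepsilon_p^6\le M$ for all $p$.
- **(N2)** $|P(E_1\cap E_2)-P(E_1)P(E_2)|\le c_1\rho^{\,n|p-p'|_\infty}$ for $p\ne p'$, $E_1\in\sigma(\varepsilon_p)$ and $E_2\in\sigma(\varepsilon_{p'})$.
- **(N3)** The variances $v_p=E\varepsilon_p^2$ satisfy $|v_p-v_{p'}|\le\eta|p-p'|^\beta$ for $p\neq p'$.

We write $\mathcal N_0$ when $\eta=0$. This is the noise model of Yi and Qiu, with the moment bound required at every site.

**Images.** The class $\mathcal F$ consists of the functions $f:\mathbb R^3\to[-1,1]$ having a closed edge set $J$ with the following properties.

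- **(F1)** $|f(p)-f(p')|\le L|p-p'|$ whenever the segment $[p,p']$ misses $J$.
- **(F2)** Whenever an axis-parallel cube is cut into $k^3$ equal closed subcubes, at most $Lk^2$ of them meet $J$.

For suitable $L$, condition (F2) allows any finite union of Lipschitz graphs, which may touch or cross.

Call $U\subset\mathbb R^3$ *thick* if, for all $p\in U$ and $0<s\le1$, the set $\{p'\in U:|p'-p|\le s\}$ contains a closed axis-parallel cube of side $s/L$. Otherwise call it *thin*. Let $\mathcal F_j$ consist of those $f\in\mathcal F$ for which $\mathbb R^3$ can be partitioned into regions, at most $j$ of them thin, so that $f$ is $L$-Lipschitz on each. Regions need not be connected.

Finally, let $\mathcal F^{\rm a}$ be defined like $\mathcal F$, but with (F2) required only for the unit cube and $k=n$. This bounds the edge area at the resolution of the grid. We have
$$\mathcal F_0\subset\mathcal F_1\subset\mathcal F_2\subset\mathcal F\subset\mathcal F^{\rm a}.$$

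**Edge statistics.** For $m=1,2,4,\dots,n$, cut $(0,1]^3$ into half-open cubes of side $m/n$. The $m^3$ sites in such a cube form a *block of side $m$*. Let $K$ be the smallest power of two with $K\ge2L$. For a block $Q$ of side $m\ge K$, we use one of three nonnegative statistics.

The first compares the residual mean squares $e(Q)=\|Z-\bar Z_Q\|_Q^2$, following Yi and Qiu:
$$D_Q=e(Q)-\min_{Q'}e(Q'), \tag{2}$$
where $Q'$ runs over the blocks of side $m/K$ in $Q$.

The second compares averages. If the cube of $Q$ touches the boundary of the unit cube, set $D_Q=\infty$. Otherwise, let $Q^+$ be the union of $Q$ and its 26 neighbors, and set
$$D_Q=2\big(\max_{Q'}\bar Z_{Q'}-\min_{Q'}\bar Z_{Q'}\big), \tag{3}$$
where $Q'$ runs over the blocks of side $m/K$ in $Q^+$.

For the third, pair frame $2k-1$ with frame $2k$, and let $p^*$ be the same pixel as $p$ in the paired frame. Set
$$D_Q=\Big(m^{-3}\sum_{p\in Q}(Z_p-\bar Z_Q)(Z_{p^*}-\bar Z_Q)\Big)_+. \tag{4}$$

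**The estimator.** Choose a largest side $m_0\ge K$ and a threshold $u>0$. Put $\tilde D_Q=D_Q$ for blocks of side less than $m_0$, and $\tilde D_Q=D_QI(D_Q>u)$ for blocks of side $m_0$.

On blocks of side $K/2$, let $\hat f_Q=Z$. For $Q$ of side $K,2K,\dots,m_0$ in turn, join the estimates on its eight children. Let $\hat f_Q$ be the Euclidean projection of the result onto the ball
$$\mathcal B_Q=\{g\in\mathbb R^Q:\ \|g-\bar Z_Q\|_Q^2\le2\tilde D_Q\}. \tag{5}$$
This step simply shrinks the joined estimate toward $\bar Z_Q$. The final estimator $\hat f$ equals $\hat f_Q$ on each block of side $m_0$.

### 2.2. Parameter selection

Let $\eta'=\eta$ when (2) is used, and $\eta'=0$ when (3) or (4) is used. Define
$$A=3L^2,\qquad b(m)=\frac mn+\eta'\Big(\frac mn\Big)^\beta,\qquad r_*=\min\{N^{-1/6},(\eta'^2N)^{-1/(4+2\beta)}\},$$
with $r_*=N^{-1/6}$ if $\eta'=0$. We take
$$m_0=\text{the power of two in }(nr_*/2,\ nr_*],\qquad u=2Ab(m_0). \tag{6}$$
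Since $r_*\ge N^{-1/4}$, we have $m_0\ge K$ for $n\ge n_0$. The choice uses $L$ and, for (2), also $\eta$ and $\beta$. It uses nothing else about the noise.

## 3. Results

### 3.1. Statistical Properties

The first result says that a random pattern with a small second-moment matrix can be hidden in noise of which any three coordinates are exactly independent.

**Proposition 1.** *Let $\Pi_w$, $w\in[-1,1]^\ell$, be probability laws on $\mathbb R$ depending affinely on $w$. Let $S$ be a finite set and let $W=(W_p)_{p\in S}$ be random, with $W_p\in[-1,1]^\ell$. Suppose that $E\langle z,W\rangle^2\le\Lambda|z|^2$ for all $z\in\mathbb R^{\ell|S|}$, where $\Lambda>0$. Then there is a law $\Pi^*$ on $\mathbb R^S$ under which every coordinate has law $\Pi_0$, any three coordinates are independent, and, as measures,*
$$\Pi^*\ \ge\ \frac1{2+4\Lambda}\,E\bigotimes_{p\in S}\Pi_{W_p}. \tag{7}$$

We apply it to a simple family of sequences. For $0<h\le1$, let $g_h=I_{(0,h]}-I_{(-h,0]}$. Let $\Theta$ be the set of $\theta=(\nu,\tau)$ with $\nu\in\mathbb R^3$, $|\nu|=1$, $|\nu_3|\le1/2$ and $|\tau|\le3$. Define
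$$f_{h,\theta}(p)=\tfrac14\,g_h(\nu\cdot p-\tau). \tag{8}$$
This is a bright stripe beside a dark stripe on a constant background. Its three edges are straight and parallel, and they move at a constant speed of less than one pixel per frame.

**Theorem 1.** *The functions (8) belong to $\mathcal F_2$. For every $n$ and $0<h\le r\le1$, there are noise laws $P_*$ and $P_\theta$, $\theta\in\Theta$, with the following properties.*

*(i) Under $P_*$, the errors are identically distributed on $\{-1,0,1\}$ with mean $0$ and variance $1/2$, and any three are independent. In particular, $P_*\in\mathcal N_0$.*

*(ii) Under $P_\theta$, the errors are mutually independent, centered and bounded by $5/4$, with*
$$v_p=\frac12-\frac h{8r}\Big(1-\frac{|\nu\cdot p-\tau|}r\Big)_+.$$
*In particular, $P_\theta\in\mathcal N(\eta,\beta)$ if $h\le\eta r^{1+\beta}$.*

*(iii) Every estimator $\hat f$ satisfies*
$$600\,(1+Nh^2r^2)\,\mathrm{MSE}(\hat f;0,P_*)+\sup_{\theta\in\Theta}\mathrm{MSE}(\hat f;f_{h,\theta},P_\theta)\ \ge\ \frac h{96}. \tag{9}$$

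To show that this bound is sharp, we relate the edge statistics to the true variation $V_Q=\|f-\bar f_Q\|_Q^2$. Call a block $Q$ *clean* if it has all 26 neighbors and the closed cube corresponding to $Q^+$ misses $J$. Let $\mu_p=(f(p)-f(p^*))^2/2$. Let $\mathcal N^{(4)}(\eta,\beta)$ consist of the laws in $\mathcal N(\eta,\beta)$ under which any four errors are independent.

**Proposition 2.** *Suppose that one of the following holds:*

*(i) $f\in\mathcal F$, $P\in\mathcal N(\eta,\beta)$, and $D_Q$ is given by (2);*

*(ii) $f\in\mathcal F_1$, $P\in\mathcal N(\eta,\beta)$, and $D_Q$ is given by (3);*

*(iii) $f\in\mathcal F$, $P\in\mathcal N^{(4)}(\eta,\beta)$, and $D_Q$ is given by (4).*

*Then for each block $Q$ of side $m\ge K$ there is a random variable $\xi_Q\ge0$ with $E\xi_Q^2\le Cm^{-3}$ such that*
$$V_Q\le D_Q+Ab(m)+\xi_Q+\bar\mu_Q, \tag{10}$$
$$D_Q\le Ab(m)+\xi_Q\quad\text{if $Q$ is clean}. \tag{11}$$

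The main result follows. Write
$$\psi_N=\max\{N^{-1/3},\ \eta^{1/(2+\beta)}N^{-(1+\beta)/(4+2\beta)}\}.$$

**Theorem 2.** *For $n\ge n_0$, uniformly in $\eta,\beta\in[0,1]$,*

*(i) $R(\mathcal F_2,\mathcal N(\eta,\beta))\asymp R(\mathcal F,\mathcal N(\eta,\beta))\asymp\psi_N$;*

*(ii) $R(\mathcal F_0,\mathcal N(\eta,\beta))\asymp R(\mathcal F_1,\mathcal N(\eta,\beta))\asymp N^{-1/3}$;*

*(iii) $R(\mathcal F,\mathcal N^{(4)}(\eta,\beta))\asymp N^{-1/3}$.*

*The procedure (5)–(6) attains these rates with the statistics (2), (3) and (4), respectively.*

The next theorem shows that (F2) cannot be replaced by a bound on edge area, even when the variance is constant.

**Theorem 3.** *For $n\ge n_0$, uniformly in $\eta,\beta\in[0,1]$,*
$$R(\mathcal F^{\rm a},\mathcal N(\eta,\beta))\asymp N^{-1/4}.$$
*For each $n$, the lower bound holds for a single known law in $\mathcal N_0$ under which the errors are identically distributed and any three are independent. The upper bound is attained by averaging over blocks of side $m\asymp n^{1/4}$.*

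Inequality (9) also constrains what one estimator can do in two situations at once. Let $S_1(\hat f)$ be its largest MSE over all sequences (8) and all laws in $\mathcal N(\eta,\beta)$ with mutually independent errors. Let $S_0(\hat f)=\sup_{P\in\mathcal N_0}\mathrm{MSE}(\hat f;0,P)$ be its largest MSE on the blank sequence.

**Corollary 1.** *(a) Let $\beta=0$ and $N^{-1/4}\le h\le\eta$. If $S_1(\hat f)\le h/200$, then $S_0(\hat f)\ge c\eta^2/(Nh^3)$.*

*(b) Fix $\eta>0$ and $\beta<1$. If $S_1(\hat f)=O(\psi_N)$, then $\liminf_{N\to\infty} S_0(\hat f)/\psi_N>0$. Hence no estimator is rate optimal on $\mathcal F$ for both $\mathcal N_0$ and $\mathcal N(\eta,\beta)$.*

### 3.2. Examples

Table 1 collects the rates in the main cases.

**Table 1.** Order of the minimax MSE. In the last column, $\eta>0$ is fixed.

| Images | Dependence | $\eta=0$ or $\beta=1$ | $0\le\beta<1$ |
|---|---|---|---|
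| At most one thin region ($\mathcal F_1$) | pairwise mixing | $N^{-1/3}$ | $N^{-1/3}$ |
| Two or more allowed ($\mathcal F_2$, $\mathcal F$) | pairwise mixing | $N^{-1/3}$ | $N^{-(1+\beta)/(4+2\beta)}$ |
| $\mathcal F$ | any four independent | $N^{-1/3}$ | $N^{-1/3}$ |
| Bounded edge area ($\mathcal F^{\rm a}$) | pairwise mixing | $N^{-1/4}$ | $N^{-1/4}$ |

When $\beta=0$, condition (N3) says only that the variances lie within $\eta$ of one another. The rate on $\mathcal F$ is then $\max\{N^{-1/3},\eta^{1/2}N^{-1/4}\}$. So the independent-noise rate survives exactly when $\eta=O(n^{-1/2})$. For fixed $\eta>0$, the stripes in the lower bound have fixed contrast and are of order $n^{1/4}$ pixels wide.

Three is the smallest number of parallel planar edges that can force a rate slower than $N^{-1/3}$. Two such edges leave at most one thin region, and Theorem 2(ii) applies. Informally, one thin region changes local averages. Two thin regions can cancel in the averages, but they still raise the residual mean square. A shallow dip in the variance removes that trace as well.

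Finally, averaging over blocks of side about $nh$, with $h\ge N^{-1/4}$, gives $S_1\le Ch$ and $S_0\le C/(Nh^3)$ (see Appendix A.5). By Corollary 1(a), for fixed $\eta$ and $N^{-1/4}\le h\le\eta$, no nonlinear method improves this trade-off by more than constant factors.

## 4. Conclusion

We have determined the minimax rates for denoising piecewise Lipschitz image sequences under pairwise mixing. With constant variance and condition (F2), consistency can be strengthened to the optimal rate $N^{-1/3}$. If the variance may fluctuate by a fixed amount, or if only the edge area is bounded, edge preservation brings no worst-case gain in rate over block averaging.

These are worst-case statements. The unfavorable images and noise laws depend on $n$, and the noise laws behind Theorems 1 and 3 are not Gaussian. We have not determined whether one strictly stationary field yields the same lower bounds for all $n$. The exact rates for smoother edges and for unequal spatial and temporal resolutions are also left open.

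## Appendix A

### Appendix A.1. Proof of Proposition 1

Regard $W$ as a vector with scalar coordinates $W_i$, and let $\Sigma=EWW^{\mathsf T}$. Both $\Sigma$ and its diagonal part lie between $0$ and $\Lambda I$. Hence $B=(\operatorname{diag}\Sigma-\Sigma)/(2\Lambda)$ has zero diagonal and operator norm at most $1/2$.

The entrywise $j$th power of $B$ is a principal submatrix of $B^{\otimes j}$, so its norm is at most $2^{-j}$. By the power series of the sine, the matrix $H_{ij}=\sin(\pi B_{ij}/2)$ has norm at most $\sinh(\pi/4)<1$. Thus $I+H$ is a correlation matrix. Let $Y$ be the vector of signs of a centered Gaussian vector with this covariance. Sheppard's formula gives
$$EY_iY_j=\frac2\pi\arcsin H_{ij}=B_{ij},\qquad i\ne j.$$

Put $q=1/(2+4\Lambda)$. By an independent random choice, let $W^*$ equal $W$, $-W$ or $Y$ with probabilities $q$, $q$ and $4\Lambda q$. Then $W^*$ and $-W^*$ have the same law, and for $i\ne j$,
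$$EW_i^*W_j^*=2q\Sigma_{ij}+4\Lambda qB_{ij}=0.$$
So every product of one, two or three distinct coordinates of $W^*$ has mean zero.

Define $\Pi^*=E\bigotimes_p\Pi_{W_p^*}$. Inequality (7) is immediate. Since $w\mapsto\Pi_w$ is affine, a product of the $\Pi_{W_p^*}$ over at most three sites is a polynomial in $W^*$ whose nonconstant monomials are products of the above kind. Its expectation is therefore its constant term, which is the product of copies of $\Pi_0$. ∎

### Appendix A.2. Proof of Theorem 1

*The images.* A plane is a graph over some coordinate plane with both slopes at most one in absolute value. It therefore meets at most four closed subcubes in each of the $k^2$ corresponding columns. So three planes satisfy (F2), and (F1) is clear. A half-space is thick: use the cube of side $s/L$ centered at distance $s/2$ from $p$ along the inward normal. Only the two stripes can be thin, so $f_{h,\theta}\in\mathcal F_2$.

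*The laws $P_\theta$.* For $w\in[-1,1]^2$, let
$$\Pi_w(\{\pm1\})=\frac{2+w_2\pm w_1}8,\qquad \Pi_w(\{0\})=\frac{2-w_2}4.$$
This law has mean $w_1/4$ and second moment $1/2+w_2/4$. Put $T(s)=(1-|s|/r)_+$ and
$$\phi_1=g_h,\qquad \phi_2=\frac14g_h^2-\frac h{2r}T.$$
Since $\int g_h^2=2h$ and $\int T=r$, each $\phi\in\{\phi_1,\phi_2\}$ satisfies
$$|\phi|\le1,\qquad \operatorname{supp}\phi\subset[-r,r],\qquad \int\phi=0,\qquad \int|\phi|\le2h. \tag{A1}$$

Let $W_p=(\phi_1(\nu\cdot p-\tau),\phi_2(\nu\cdot p-\tau))$. Given $\theta$, draw the $Z_p$ independently from $\Pi_{W_p}$. Then $Z_p$ has mean $f_{h,\theta}(p)$ and the variance stated in (ii). Let $P_\theta$ be the law of $Z-f_{h,\theta}$. Conditions (N1) and (N2) hold, and
$$|v_p-v_{p'}|\le\frac h{8r}\min\Big\{1,\frac{|p-p'|}r\Big\}\le\frac h{r^{1+\beta}}|p-p'|^\beta.$$
This proves (ii).

*The law $P_*$.* Let $\theta$ be uniform on $\Theta$. Its law is at most $1/3$ times the product of the uniform probability on the sphere and Lebesgue measure on $\mathbb R$. For $\phi$ as in (A1), let $\Gamma(s)=\int\phi(s')\phi(s'+s)\,ds'$. When $\nu$ is uniform on the whole sphere, $\nu\cdot(p-p')$ is uniform on $[-|p-p'|,|p-p'|]$. Hence, for $z\in\mathbb R^G$,
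$$E\Big(\sum_pz_p\phi(\nu\cdot p-\tau)\Big)^2\le\frac13\sum_{p,p'}z_pz_{p'}\kappa(|p-p'|),\qquad \kappa(d)=\frac1{2d}\int_{-d}^d\Gamma,$$
where $\kappa(0)=\Gamma(0)\le2$.

By (A1), $\Gamma$ is supported in $[-2r,2r]$, $\int\Gamma=0$ and $\int|\Gamma|\le4h^2$. Thus $\kappa(d)=0$ for $d\ge2r$, and $|\kappa(d)|\le2h^2/d$ for $d>0$. At most $26j^2$ sites lie at sup-distance $j/n$ from a given site. Therefore
$$\sum_{p'}|\kappa(|p-p'|)|\le2+\sum_{1\le j\le2rn}26j^2\,\frac{2h^2n}j\le2+208Nh^2r^2.$$
The norm of a symmetric matrix is at most its largest absolute row sum. Combining $\phi_1$ and $\phi_2$ by $(x+y)^2\le2x^2+2y^2$, we see that Proposition 1 applies with
$$\Lambda=\tfrac23(2+208Nh^2r^2),\qquad 2+4\Lambda\le600(1+Nh^2r^2).$$
Take $P_*=\Pi^*$. This proves (i).

*The risk inequality.* Let $\tilde E$ denote expectation when $\theta$ is uniform and $Z\sim\bigotimes_p\Pi_{W_p}$. By (7), the left side of (9) is at least
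$$\tilde E\big(\|\hat f\|_G^2+\|\hat f-f_{h,\theta}\|_G^2\big)\ge\tfrac12\tilde E\|f_{h,\theta}\|_G^2.$$
Since $|\nu\cdot p|+h<3$, each site lies in the stripes with probability $h/3$. So $\tilde E\|f_{h,\theta}\|_G^2=h/48$, which proves (iii). ∎

### Appendix A.3. Proof of Proposition 2

Davydov's (1968) inequality states that $|\mathrm{Cov}(X,Y)|\le12\alpha^{1/3}\|X\|_3\|Y\|_3$, where $\alpha$ is the strong mixing coefficient between $\sigma(X)$ and $\sigma(Y)$. By (N1) and (N2), the covariance matrices of $(\varepsilon_p)$ and $(\varepsilon_p^2)$ thus have absolute row sums at most $C$. Let $U_Q=\|\varepsilon\|_Q^2-\bar v_Q$. For every block $Q$ and all deterministic $|z_p|\le2$, it follows that
$$E\Big(\frac1{|Q|}\sum_{p\in Q}z_p\varepsilon_p\Big)^2\le\frac C{|Q|},\qquad EU_Q^2\le\frac C{|Q|}. \tag{A2}$$
Also $\bar\varepsilon_Q^{\,2}\le\bar v_Q+U_Q$, so $\bar\varepsilon_Q^{\,4}\le\bar v_Q\bar\varepsilon_Q^{\,2}+\bar\varepsilon_Q^{\,4}/2+U_Q^2/2$. Hence
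$$E\bar\varepsilon_Q^{\,4}\le C/|Q|. \tag{A3}$$

Write $\delta=m/n$ and $\varphi=f-\bar f_Q$. If a block $Q'$ has side at most $m$ and its closed cube misses $J$, then (F1) gives
$$V_{Q'}\le A\delta^2. \tag{A4}$$

*Case (i).* Expanding the square gives
$$e(Q)=V_Q+\bar v_Q+\Delta_Q,\qquad \Delta_Q=\frac2{|Q|}\sum_{p\in Q}\varphi(p)\varepsilon_p+U_Q-\bar\varepsilon_Q^{\,2}.$$
By (A2) and (A3), $E\Delta_Q^2\le C/|Q|$. The same expansion holds for each of the $K^3$ blocks $Q'$ in (2). Put $\xi_Q=|\Delta_Q|+\max_{Q'}|\Delta_{Q'}|$, so that $E\xi_Q^2\le Cm^{-3}$. By (N3),
$$\big|D_Q-(V_Q-\min_{Q'}V_{Q'})\big|\le\sqrt3\,\eta\delta^\beta+\xi_Q.$$
Since $LK^2<K^3$, condition (F2) provides a $Q'$ whose closed cube misses $J$. Applying (A4) to this $Q'$ gives (10). Applying it to a clean $Q$ gives (11).

*Case (ii).* We may assume that $Q$ has all its neighbors, since otherwise $D_Q=\infty$ and $Q$ is not clean. Let $\omega$ be the range of the numbers $\bar f_{Q'}$ over the blocks in (3), and put $\xi_Q=4\max_{Q'}|\bar\varepsilon_{Q'}|$. Then $|D_Q-2\omega|\le\xi_Q$ and $E\xi_Q^2\le Cm^{-3}$. For clean $Q$ we have $\omega\le3\sqrt3L\delta$, which gives (11).

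Suppose that $p\in Q$ lies in a thick region. Within distance $\delta$ of $p$, this region contains a cube of side $\delta/L\ge2\delta/K$. That cube contains one of the blocks $Q'$ in (3), and $|f(p)-\bar f_{Q'}|\le L\delta$. Since $\bar f_Q$ is an average of some of the numbers defining $\omega$, we get $|\varphi(p)|\le\omega+L\delta$.

Put $\gamma=\omega+2L\delta$. The function $\varphi$ cannot take both a value above $\gamma$ and a value below $-\gamma$ on $Q$. Indeed, both sites would lie in the single thin region, where their values differ by at most $\sqrt3L\delta$. Changing sign if necessary, we have $-\gamma\le\varphi\le2$ on $Q$. Averaging $(\varphi+\gamma)(2-\varphi)\ge0$ and using $\bar\varphi_Q=0$ gives
$$V_Q\le2\gamma\le D_Q+\xi_Q+4L\delta.$$
This proves (10).

*Case (iii).* The expression inside the positive part in (4) equals $V_Q-\bar\mu_Q+\Delta'_Q$, where
$$\Delta'_Q=\frac1{|Q|}\sum_{p\in Q}\big(2\varphi(p^*)\varepsilon_p+\varepsilon_p\varepsilon_{p^*}\big)-\bar\varepsilon_Q^{\,2}.$$
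Since any four errors are independent, the products $\varepsilon_p\varepsilon_{p^*}$ from different pairs are centered and uncorrelated. With (A2) and (A3), this gives $E(\Delta'_Q)^2\le Cm^{-3}$. Take $\xi_Q=|\Delta'_Q|$. Then (10) is immediate, and (11) follows from (A4). ∎

### Appendix A.4. Proof of Theorem 2

*Upper bounds.* We treat the three cases together. By (F2), at most $Ln^2$ of the segments $[p,p^*]$ meet $J$. With (F1), this gives $\bar\mu_G\le C/n$. Also by (F2), at most $(27L+6)(n/m)^2$ blocks of side $m$ are not clean.

Since $\|f-\bar Z_Q\|_Q^2=V_Q+\bar\varepsilon_Q^{\,2}$, every block of side between $K$ and $m_0$ satisfies
$$\|\hat f_Q-f\|_Q^2\le4\tilde D_Q+2(V_Q+\bar\varepsilon_Q^{\,2}). \tag{A5}$$

Start from the blocks of side $m_0$. Split a block $Q$ into its eight children if its side is at least $K$, it is not clean, and $f|_Q\in\mathcal B_Q$. Otherwise keep it. Repeating this produces a random partition $\mathcal K$ of $G$. Projection onto a convex set containing $f|_Q$ does not increase the distance to $f|_Q$. By induction,
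$$N\|\hat f-f\|_G^2\le\sum_{Q\in\mathcal K}|Q|\,\|\hat f_Q-f\|_Q^2. \tag{A6}$$

Let $\mathcal T$ consist of the non-clean blocks of side $m_0$, together with the children of all non-clean blocks of side between $K$ and $m_0$. This family is deterministic and has at most $C(n/m)^2$ members of side $m$. Each block of $\mathcal K$ either belongs to $\mathcal T$ or is a clean block of side $m_0$. We bound three contributions to (A6).

First, the blocks of $\mathcal T$ of side $K/2$ have $\hat f_Q=Z$. They contribute at most $Cn^2$ in expectation.

Second, let $Q\in\mathcal K\cap\mathcal T$ have side $m\ge K$, and put
$$\zeta_Q=3Ab(m)+\xi_Q+\bar\mu_Q+\bar\varepsilon_Q^{\,2}.$$
By (10) and the choice of $u$, we have $V_Q+\bar\varepsilon_Q^{\,2}\le\tilde D_Q+\zeta_Q$. If $Q$ is clean, (11) gives $\tilde D_Q\le\zeta_Q$. If it is not clean, then $f|_Q\notin\mathcal B_Q$. This means that $2\tilde D_Q<V_Q+\bar\varepsilon_Q^{\,2}$, so again $\tilde D_Q\le\zeta_Q$. In both cases (A5) gives $\|\hat f_Q-f\|_Q^2\le8\zeta_Q$.

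We sum the terms $\bar\mu_Q$ over the disjoint blocks of $\mathcal K$, and the other terms of $\zeta_Q$ over all blocks of $\mathcal T$ of side at least $K$. The expected contribution is at most
$$8N\bar\mu_G+C\sum_{m=K,2K,\dots,m_0}n^2m\,\{b(m)+m^{-3/2}\}\le Cn^2\{1+m_0b(m_0)\}.$$

Third, let $Q$ be clean of side $m_0$. Write $r_0=m_0/n$ and $b_0=b(m_0)$, so that $r_0\le b_0\le2$. If $D_Q>u=2Ab_0$, then (11) gives $\xi_Q>Ab_0$ and $D_Q\le2\xi_Q$. Thus $\tilde D_Q\le2\xi_Q^2/(Ab_0)$ always. By (A2), (A4) and (A5),
$$E\|\hat f_Q-f\|_Q^2\le C\{(m_0^3b_0)^{-1}+r_0^2\}.$$

Adding the three contributions gives
$$\mathrm{MSE}(\hat f;f,P)\le C\Big\{\frac1n+r_0b_0+\frac1{Nr_0^3b_0}\Big\}.$$
Both $r_*^3$ and $\eta'r_*^{2+\beta}$ are at most $N^{-1/2}$, and one of them equals it. Hence $r_0^2b_0\asymp N^{-1/2}$, and the bound is at most $CN^{-1/2}/r_*$. This equals $C\psi_N$ in case (i), and $CN^{-1/3}$ in cases (ii) and (iii).

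*Lower bounds.* The bound $cN^{-1/3}$ is classical (Korostelev and Tsybakov 1993), and we check it for our classes. Assign values $\chi(i/n,k/n)=1/2\pm1/(4n)$ with arbitrary signs, and extend $\chi$ to a $1/2$-Lipschitz function on $\mathbb R^2$. Let $f=I(y>\chi(x,t))$. The graph of $\chi$ meets at most two subcubes in each column in (F2). Both of its sides are thick, as shown by the cube of side $s/L$ centered at $p\pm(0,s/2,0)$. So $f\in\mathcal F_0$.

With independent fair signs, the values of $f$ at the $n^2$ sites with $y=1/2$ are independent fair bits, and all other values on $G$ are fixed. Take independent $N(0,1)$ errors, which belong to all our noise classes. Each bit is observed once, so the Bayes risk is at least $cn^2/N=cN^{-1/3}$.

It remains to obtain the second term of $\psi_N$ in (i). If $\eta^2N<1$, this term is at most $N^{-1/2}$ and there is nothing to prove. Otherwise take
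$$r=(\eta^2N)^{-1/(4+2\beta)},\qquad h=\eta r^{1+\beta}=\eta^{1/(2+\beta)}N^{-(1+\beta)/(4+2\beta)}. \tag{A7}$$
Then $h\le r\le1$ and $Nh^2r^2=1$. All the laws in Theorem 1 belong to $\mathcal N(\eta,\beta)$, so (9) gives $1201\,R(\mathcal F_2,\mathcal N(\eta,\beta))\ge h/96$. ∎

### Appendix A.5. Proof of Theorem 3

*Upper bound.* For $f\in\mathcal F^{\rm a}$, at most $3Ln^2$ segments between adjacent sites meet $J$. So the sum of $|f(p)-f(p')|$ over adjacent pairs is at most $6Ln^2+3NL/n=9Ln^2$.

In a block $Q$ of side $m$, join each ordered pair of sites by moving along the three axes in turn. Each adjacent pair is used by at most $m^4$ of these paths. Therefore
$$|Q|V_Q\le\frac2{m^3}\sum_{p,p'\in Q}|f(p)-f(p')|\le2m\sum_{\text{adjacent }p,p'\in Q}|f(p)-f(p')|.$$
With (A2), block averaging has MSE at most $18Lm/n+Cm^{-3}$, and at most $Cm^{-3}$ when $f=0$. Taking $m\asymp n^{1/4}$ gives $CN^{-1/4}$.

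*Lower bound.* Let $m$ be the power of two in $[n^{1/4},2n^{1/4})$. Put $\lambda=1/(5m^3)$ and $a=(\log2)/2$. Let $\Pi_0$ have density $e^{-2|z|}$, whose sixth moment is $45/4\le M$, and let $\Pi_1$ be its translate by $a$. Since $\Pi_1\le2\Pi_0$, the measures $\Pi_w=\Pi_0+w(\Pi_1-\Pi_0)$ are probability laws for $|w|\le1$.

On a block $Q$ of side $m$, let all the $W_p$ equal one common Bernoulli($\lambda$) variable. Proposition 1 applies with $\Lambda=\lambda m^3=1/5$ and yields
$$\Pi^*\ge\tfrac13\big\{(1-\lambda)\Pi_0^{\otimes Q}+\lambda\Pi_1^{\otimes Q}\big\}. \tag{A8}$$
Let the errors be independent across blocks, with law $\Pi^*$ in each. They are identically distributed and any three are independent, so their law is in $\mathcal N_0$.

Independently of the errors, mark each block independently with probability $\lambda$. Let $f=a$ on the cubes of marked blocks and $f=0$ elsewhere. By (A8), the data in an unmarked block have law at least $\lambda\Pi_1^{\otimes Q}/3$. Translating (A8) by $a$, the data in a marked block have law at least $(1-\lambda)\Pi_1^{\otimes Q}/3$. After multiplication by the prior probabilities, both measures dominate $\lambda(1-\lambda)\Pi_1^{\otimes Q}/3$. The other blocks carry no information about this mark, and $z^2+(z-a)^2\ge a^2/2$ for all $z$. So the Bayes risk is at least
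$$\lambda(1-\lambda)a^2/6\ge cN^{-1/4}.$$

Finally, we check that the prior is essentially supported on $\mathcal F^{\rm a}$. Take $J$ to be the union of the boundaries of the marked cubes, so that (F1) holds. Each boundary meets at most $(m+2)^3-(m-2)^3\le28m^2$ closed grid cells. The number of marks is binomial with mean $k_0=n^3/(5m^6)\asymp n^{3/2}$. If it is at most $2k_0$, then $J$ meets at most $56n^3/(5m^4)\le Ln^2$ cells, and $f\in\mathcal F^{\rm a}$. By Chebyshev's inequality, this fails with probability at most $1/k_0$.

Estimators may be truncated to $[-1,1]$, after which the loss is at most $4$. The minimax risk is therefore at least $cN^{-1/4}-4/k_0$. Since $1/k_0\le CN^{-1/2}$, the result follows for $n\ge n_0$. ∎

### Appendix A.6. Proof of Corollary 1

For (a), apply Theorem 1 with $r=h/\eta$. Then $h\le r\le1$ and $Nh^2r^2=Nh^4/\eta^2\ge1$. So (9) gives
$$1200\,\frac{Nh^4}{\eta^2}\,S_0(\hat f)\ge\frac h{96}-\frac h{200}.$$

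For (b), note that $\psi_N$ equals the value of $h$ in (A7) for large $N$. Choose a constant $\lambda\ge1$ with $S_1(\hat f)\le\lambda\psi_N/200$ for large $N$, and multiply both $h$ and $r$ in (A7) by $\lambda$. For large $N$ the new values satisfy $h\le\eta r^{1+\beta}\le r\le1$ and $Nh^2r^2=\lambda^4$. Then (9) gives
$$600(1+\lambda^4)\,S_0(\hat f)\ge\lambda\psi_N\Big(\frac1{96}-\frac1{200}\Big).$$
The last assertion follows because $R(\mathcal F,\mathcal N_0)\asymp N^{-1/3}=o(\psi_N)$ by Theorem 2. ∎
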